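# The Complexity of Stationarity in Non-Smooth Non-Convex Constrained Sparse Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of reaching a stationary point of a smooth loss with a non-smooth non-convex regularizer under convex constraints. The known dimension-free rates for this class use relaxed criteria, and we show that some relaxation is unavoidable. Suppose the regularizer is separable with concave kinks of size $\kappa$, as the capped $l_1$ norm is, and the constraints couple the variables through $m$ linear forms. We give a stochastic algorithm which finds a feasible $(\epsilon+\kappa\sqrt m)$-stationary point by solving polynomially many convex programs, and an $\epsilon$-stationary point by solving $2^m$ times as many. Our main result is that both the threshold and the exponent are tight up to constant factors. Any randomized algorithm which can minimize arbitrary convex functions over the feasible set needs $2^{\Omega(m)}$ such minimizations to get near a $c\kappa\sqrt m$-critical point. This holds even when the objective is fully known and the global minimizer is the only such point. For non-separable regularizers with a global proximal operator, one linear equation already forces exponential complexity in the dimension.

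## 1 Introduction

The subject of this paper is the problem

$$\min_{w\in\mathbb R^d}\ \Phi(w):=f(w)+g(w)+h(w),\tag{1}$$

where $f$ is smooth, $g$ is a Lipschitz continuous non-convex regularizer, and $h$ is the indicator function of a closed convex set $C$. The loss is either an expectation $f(w)=\mathbb E_\xi[F(w,\xi)]$ or a finite sum $f(w)=\frac1n\sum_{j=1}^nf_j(w)$. We write the feasible set as

$$C=\{w\in I_1\times\dots\times I_d:\ Aw\in D\},\qquad A\in\mathbb R^{m\times d},\tag{2}$$

with closed intervals $I_i$ and a closed convex set $D$, and say that $C$ has *coupling dimension* $m$. Every closed convex set has this form with $m=d$. The budget constraint of a portfolio and the covariance bound of a fair classifier have $m=1$.

Metel and Takeda (2019b) gave the first non-asymptotic rates for (1). Their algorithms make a *subdifferential mapping* small. This criterion takes the subgradient of $g$ at one point and the normal vector of $C$ at another, and the output need not be feasible. Without constraints no such compromise is needed (Metel and Takeda, 2019a). We ask whether it is needed with constraints, and what it costs to avoid it.

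The following example contains the essential difficulty.

*Capped $l_1$ minimization over a convex set:* For a linear function $f$, consider

$$\min_{w\in C}\ f(w)+\frac1{\sqrt d}\sum_{i=1}^d\min\{|w_i|,1\}.\tag{3}$$

The regularizer is 1-Lipschitz and has a closed form proximal operator. Trying both branches of every minimum solves (3) globally with $2^d$ convex programs. Local methods such as DCA (Pham Dinh and Le Thi, 1997), local linear approximation (Zou and Li, 2008) and multi-stage convex relaxation (Zhang, 2010) settle for a critical point in order to avoid this enumeration. We prove that in the worst case $2^{\Omega(d)}$ convex programs are needed just to come within distance $1/8$ of an approximately critical point.

**Related work:** For $h=0$, Xu, Jin and Yang (2019) reach stationarity with $O(\epsilon^{-2})$ proximal operations and $O(\epsilon^{-4})$ gradient calls. For weakly convex $g$, Davis and Drusvyatskiy (2019) get near a stationary point at a dimension-free rate, also under constraints. The capped $l_1$ norm is not weakly convex. For such functions, Pang, Razaviyayn and Alvarado (2017) obtain directionally stationary limit points by enumerating all nearly active pieces, and Feng and Yuan (2026) use a perturbed DCA. Shapley–Folkman estimates bound the duality gap of separable problems in terms of $m$ (Aubin and Ekeland, 1976; Dubois-Taine and d'Aspremont, 2024). They concern objective values rather than stationarity.

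The closest lower bound is that of Kornowski and Shamir (2022), who show that getting near approximately stationary points of Lipschitz functions takes exponentially many queries. Kornowski, Padmanabhan and Shamir (2024) prove a related bound for local decrease, and Ding and Yuan (2026) prove a deterministic one for constrained Goldstein stationarity. These results hide a non-convex objective behind a local oracle. They do not apply when $g$ is known or its proximal operator is available, since the unconstrained problem is then easy. Tian and So (2025) establish hardness of testing stationarity, which is a different task from finding it.

**Our contributions:**

- We prove a $2^{\Omega(m)}$ lower bound at accuracy $c\kappa\sqrt m$ for every separable penalty with a concave kink of size $\kappa$. It holds for randomized algorithms which know $f$ and $g$ and can solve any convex program over $C$ exactly. We know of no earlier exponential lower bound for stationarity in which only a convex set is unknown.

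- We give a stochastic algorithm with feasible iterates which matches the threshold and the exponent up to constant factors. Its gradient call complexity is that of smooth unconstrained optimization.

- For the full class of regularizers of Metel and Takeda (2019b), in their oracle model, we prove a $2^{\Omega(d)}$ lower bound when $C$ is a known hyperplane.

**Table 1:** Number of proximal operations or convex programs. The criteria are defined in Section 2.

| Regularizer | Constraints | Reference | Criterion | Complexity |
|---|---|---|---|---|
| General | None | Xu et al. (2019) | $\epsilon$-stationary | $O(\epsilon^{-2})$ |
| General | Convex | Metel and Takeda (2019b) | Subdifferential mapping | $O(\epsilon^{-3})$ |
| Separable | (2) | Corollary 5 | $(\epsilon+\kappa\sqrt m)$-stationary | $O(\epsilon^{-2}+\sqrt m\,\epsilon^{-1})$ |
| Separable | (2) | Corollary 5 | $\epsilon$-stationary | $2^m\,O(\epsilon^{-2}+\sqrt m\,\epsilon^{-1})$ |
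| Separable | (2) | Theorem 8 | Near $c\kappa\sqrt m$-critical | $2^{\Omega(m)}$ |
| General | Hyperplane | Theorem 10 | Near $c$-critical | $2^{\Omega(d)}$ |

## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean norm, $\partial$ is the limiting subdifferential, and $N_C$ is the normal cone. The function $f$ is $L$-smooth with $L>0$. In the stochastic case we can sample unbiased gradients with variance at most $\sigma^2$, and in the finite-sum case every $f_j$ is $L$-smooth. We are given $w^1\in C$ and $\Delta>0$ with $\Phi(w^1)-\inf\Phi\le\Delta$.

Except in Section 6, $g(w)=\sum_i\phi_i(w_i)$, where each $\phi_i$ is a *penalty*. By this we mean a Lipschitz function with finitely many breakpoints which has an $L$-Lipschitz derivative on each of the intervals they delimit. We enlarge $L$ if necessary. A breakpoint $b$ is a *concave kink* if its size

$$\kappa_{i,b}:=\phi_i'(b-)-\phi_i'(b+)$$

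is positive. SCAD, MCP and the log-sum penalty have no concave kinks. The penalty $\kappa\min\{|\cdot|,1\}$ has two, both of size $\kappa$.

Let $B_i$ be the set of concave kinks of $\phi_i$ in the interior of $I_i$, and let their sizes lie in $[\underline\kappa,\kappa]$ with $\underline\kappa>0$. Let $\omega>0$ be a lower bound on the distance from any $b\in B_i$ to the other breakpoints of $\phi_i$ and to the endpoints of $I_i$.

The *slope* of $\Phi$ at $w\in C$ is its largest rate of feasible descent,

$$|\nabla\Phi|(w):=\limsup_{y\to w}\frac{\max\{\Phi(w)-\Phi(y),0\}}{\|y-w\|}.$$

Adding a function which is locally $l$-Lipschitz on $C$ changes the slope by at most $l$. We call $w\in C$ *$\epsilon$-stationary* if $|\nabla\Phi|(w)\le\epsilon$, and *$\epsilon$-critical* if

$$\operatorname{dist}\big(0,\nabla f(w)+\operatorname{conv}\partial g(w)+N_C(w)\big)\le\epsilon.$$

The subdifferential mapping of Metel and Takeda (2019b) is

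$$\mathcal G_\gamma(w):=\Big\{\tfrac1\gamma\big(w-\operatorname{prox}_{\gamma h}(w-\gamma s)\big):s\in\nabla f(w)+\partial g(w)\Big\}.$$

**Property 1.** *An $\epsilon$-stationary point $w$ is $\epsilon$-critical, and satisfies $\operatorname{dist}(0,\mathcal G_\gamma(w))\le\epsilon$ for every $\gamma>0$.*

Our upper bounds use the stronger notion, stationarity. Our lower bounds use the weaker one, criticality.

Algorithms know $g$, $A$ and the intervals $I_i$. They access $C$ by solving *convex programs*: they submit any convex function $\Gamma:\mathbb R^d\to\mathbb R$ and receive an exact minimizer of $\Gamma$ over $C$. If there are several, they receive the one nearest to a point of their choice. A projection, a linear minimization and a DCA subproblem each count as one convex program. Complexity is measured by the number of gradient calls and convex programs.

## 3 Auxiliary functions of $\Phi(w)$

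We separate the concave kinks from the rest of each penalty by writing

$$\phi_i(s)=\phi_i^0(s)-\sum_b\frac{\kappa_{i,b}}2|s-b|,\tag{4}$$

where $b$ ranges over all concave kinks of $\phi_i$. Given $x\in C$, choose signs $\varsigma_{i,b}\in\{\pm1\}$ with $\varsigma_{i,b}(x_i-b)=|x_i-b|$. When $b\notin B_i$, choose the sign so that this identity holds on all of $I_i$.

For a set $S$ of pairs $(i,b)$, let $g_{x,S}(y)$ be obtained from $g(y)$ by replacing $|y_i-b|$ in (4) with $\varsigma_{i,b}(y_i-b)$ for every $(i,b)\notin S$.

**Property 2.** *We have $g_{x,S}\ge g$ and $g_{x,S}(x)=g(x)$. The function $g_{x,S}+\frac L2\|\cdot\|^2$ is the minimum of $2^{|S|}$ convex functions.*

Properties 1 and 2 are proved in Section 1 of the supplementary material.

## 4 Stochastic local proximal algorithm

The algorithm replaces the proximal operator of $g+h$ with a local search. If more than $m$ coordinates are close to concave kinks, they can be moved without changing $Aw$, and one of two opposite moves gives a fixed decrease. This is a quantitative form of the dimension count behind the Shapley–Folkman lemma. Otherwise we enumerate the branches of up to $q$ nearby kinks, in the manner of Pang et al. (2017).

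> **Algorithm 1: Stochastic local proximal algorithm (SLPA)**
>
> **Input:** $w^1\in C$, $\epsilon>0$, $q\in\{0,\dots,m\}$.
>
> Set $N=\lceil L\Delta/\epsilon^2\rceil$, $\tau=\min\{\omega/2,\ \underline\kappa/(20L)\}$ and $r=\tau/(2\sqrt{m+1})$.
>
> **For** $k=1,\dots,N$:
>
> 1. Compute an estimate $G^k$ of $\nabla f(w^k)$. Set $x=w^k$, $\ \ell_k(y)=\langle G^k,y-w^k\rangle+2L\|y-w^k\|^2$ and $Q_k=\ell_k+g+h$.
> 2. Set $J=\{(i,b):b\in B_i,\ |x_i-b|\le r\}$.
> 3. If $|J|>m$, find a unit vector $\zeta$ with $A\zeta=0$ supported on $m+1$ of the coordinates in $J$. Replace $x$ with whichever of $x\pm\tau\zeta$ has the smaller value of $Q_k$, and go to 2.
> 4. Choose $S\subseteq J$ with $|S|=\min\{q,|J|\}$, and compute $x^+\in\operatorname{argmin}_{y\in C}\big\{\ell_k(y)+g_{x,S}(y)+\frac{\epsilon}{2r}\|y-x\|^2\big\}$.
> 5. If $\|x^+-x\|\ge r$, set $x=x^+$ and go to 2. Otherwise set $w^{k+1}=x^+$.
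>
> **Output:** $\bar w=w^{R+1}$, with $R$ uniform on $\{1,\dots,N\}$.

Since $2r<\omega$, each coordinate occurs at most once in $J$. By Property 2, step 4 takes at most $2^q$ convex programs. If every $B_i$ is empty we set $\kappa=0$ and $\tau=r=\infty$, and SLPA becomes the usual stochastic proximal gradient method.

### 4.1 Convergence analysis

The next lemma describes the local search. Its proof is in Section 2 of the supplementary material.

**Lemma 3.** *Step 3 preserves feasibility and lowers $Q_k$ by at least $\frac52L\tau^2$. Step 4 never raises $Q_k$, and lowers it by at least $\epsilon r/2$ unless it ends the iteration. Every iteration terminates, and*

$$|\nabla Q_k|(w^{k+1})\le\epsilon+\kappa\sqrt{m-q}.$$

For the outer loop we adapt the argument of Xu et al. (2019). Let $\delta^k=\nabla f(w^k)-G^k$ and $s^k=w^{k+1}-w^k$.

**Theorem 4.** *Assume that the errors $\delta^k$ have finite second moments and*

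$$\sum_{k=1}^N\mathbb E\|\delta^k\|^2\le N\epsilon^2+L^2\sum_{k=1}^N\mathbb E\|s^k\|^2.\tag{5}$$

*Then the output of SLPA lies in $C$ and satisfies*

$$\mathbb E\,|\nabla\Phi|(\bar w)\le12\epsilon+\kappa\sqrt{m-q}.$$

*In expectation, step 4 is executed at most $N\big(1+6\epsilon\sqrt{m+1}/(L\tau)\big)$ times and step 3 at most $N\epsilon^2/(L\tau)^2$ times.*

*Proof.* Let $P_k=Q_k(w^k)-Q_k(w^{k+1})\ge0$. Smoothness of $f$ and Young's inequality give

$$\Phi(w^{k+1})-\Phi(w^k)\le-P_k+\langle\delta^k,s^k\rangle-\frac{3L}2\|s^k\|^2\le-P_k-L\|s^k\|^2+\frac{\|\delta^k\|^2}{2L}.$$

Summing over $k$ and using (5),

$$\sum_{k=1}^N\mathbb E\Big[P_k+\frac L2\|s^k\|^2\Big]\le\Delta+\frac{N\epsilon^2}{2L}\le\frac{3N\epsilon^2}{2L}.\tag{6}$$

Thus $L^2\mathbb E\|s^R\|^2\le3\epsilon^2$, and $\mathbb E\|\delta^R\|^2\le4\epsilon^2$ by (5). Since $\Phi=Q_k+(f-\ell_k)$, Lemma 3 gives

$$|\nabla\Phi|(w^{k+1})\le\epsilon+\kappa\sqrt{m-q}+\|\delta^k\|+5L\|s^k\|.$$

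The first claim follows from Jensen's inequality and $3+5\sqrt3<12$. The two counts follow by dividing the right side of (6) by the decreases in Lemma 3. ∎

**Corollary 5.** *Let $\epsilon^2\le L\Delta$. SLPA finds $\bar w\in C$ with $\mathbb E|\nabla\Phi|(\bar w)\le\epsilon+\kappa\sqrt{m-q}$ using an expected*

$$2^q\,O\Big(\frac{L\Delta}{\epsilon^2}+\frac{\Delta\sqrt{m+1}}{\tau\epsilon}\Big)$$

*convex programs. It makes $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ gradient calls in the stochastic case and $O(n+\sqrt n\,L\Delta\epsilon^{-2})$ in the finite-sum case.*

*Proof.* We verify (5), and then apply Theorem 4 with $\epsilon/12$ in place of $\epsilon$. In the stochastic case, mini-batches of size $1+\lceil\sigma^2/\epsilon^2\rceil$ give $\mathbb E\|\delta^k\|^2\le\epsilon^2$.

In the finite-sum case we use the estimator of Nguyen et al. (2017) and Fang et al. (2018), with $n'=\lceil\sqrt n\rceil$. A full gradient is computed at $k=1$ and every $n'$ iterations thereafter. At other iterations, $G^k-G^{k-1}$ is the average of $\nabla f_j(w^k)-\nabla f_j(w^{k-1})$ over $n'$ independent uniform indices. This increment is conditionally unbiased, so

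$$\mathbb E\|\delta^k\|^2\le\mathbb E\|\delta^{k-1}\|^2+\frac{L^2}{n'}\mathbb E\|s^{k-1}\|^2.$$

Summing within each block of $n'$ iterations gives (5). ∎

The rate $\epsilon^{-4}$ is optimal even for $g=h=0$ (Arjevani et al., 2023). The choices $q=0$ and $q=m$ give the two upper bounds for separable regularizers in Table 1.

## 5 Lower bound for separable regularizers

We construct a convex function $H$ on $\mathbb R^p$ such that $H-\|\cdot\|$ has only one approximately critical point, and convex programs reveal this point very slowly. The feasible set will be a truncated epigraph of $H$.

Let $\theta=1-10^{-6}$. Let $\eta\le1/100$ be a universal constant with $1/\eta$ an integer, to be fixed in Lemma 6. For $T\ge2$, let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$, and define a path and a fan of triangles,

$$\Pi=\bigcup_{k=0}^{T-1}[e_k,e_{k+1}],\qquad X_k=\operatorname{conv}\{e_0,e_k,e_{k+1}\}\quad(1\le k<T).$$

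We shrink the fan to the point $e_T$ in two stages. The first removes the triangles in backward order. For $k=T-1,\dots,1$, and $s$ decreasing from $1/2$ to $0$ in steps of $\eta/2$, take

$$\Pi\cup X_1\cup\dots\cup X_{k-1}\cup\{a\in X_k:\min(a_0,a_{k+1})\le s\}.\tag{7}$$

The second shortens the path in forward order. For $k=0,\dots,T-1$, and $s$ decreasing from $1$ to $0$ in steps of $\eta/2$, take

$$\{a\in[e_k,e_{k+1}]:a_k\le s\}\cup\bigcup_{k<j<T}[e_j,e_{j+1}].\tag{8}$$

List these sets in order as $Z_1\supseteq Z_2\supseteq\dots\supseteq Z_M=\{e_T\}$, and let $\mu_i=\eta^{M-i}$ for $0\le i\le M$.

Given unit vectors $v_0,\dots,v_T\in\mathbb R^p$, write $Va=\sum_ja_jv_j$ and define

$$\psi(a,u)=\langle Va,u\rangle-\theta\|a\|-\eta,$$

$$U(u)=\max\Big\{\mu_0\big(\langle v_0,u\rangle+3\big),\ \max_{1\le i\le M}\ \max_{a\in Z_i}\ \mu_i\psi(a,u)\Big\},$$

$$H(x)=\max_{\|u\|\le2}\{\langle u,x\rangle-U(u)\},\qquad K(\varrho)=\{(x,z):H(x)\le z\le\varrho\}\quad(\varrho\ge3).$$

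The affine functions of $u$ appearing in $U$ are its *pieces*, and a piece with weight $\mu_i$ has *level* $i$. On the ball $\mathbb B=\{\|u\|\le2\}$ we have $0<U\le2$. Hence $H$ is convex and 2-Lipschitz, and

$$2\|x\|-2\le H(x)\le2\|x\|.\tag{9}$$

The subdifferential of a maximum over a compact family of affine functions is the convex hull of the active gradients. So $\partial U(u)$ is the convex hull of the gradients of the active pieces, and

$$u\in\partial H(x)\iff u\text{ attains the maximum in }H(x)\iff x\in\partial U(u)+N_{\mathbb B}(u).\tag{10}$$

The point $(0,1)$ is strictly feasible for $K(\varrho)$. The normal vectors of $K(\varrho)$ at $(x,z)$ are therefore

$$\lambda(u,-1)+\nu(0,1),\quad u\in\partial H(x),\quad\lambda,\nu\ge0,\quad\lambda(H(x)-z)=\nu(z-\varrho)=0.\tag{11}$$

Hiding a chain along random directions is a standard device (Woodworth and Srebro, 2016; Carmon et al., 2020). The triangles address a difficulty specific to our setting. Convexity joins the start of the chain directly to each later link, and the resulting mountain passes would be critical points. The fan fills in these passes. Its backward and forward sweeps resemble the fixed point construction of Hirsch, Papadimitriou and Vavasis (1989).

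### 5.1 Complexity analysis

Call $v_0,\dots,v_T$ *incoherent* if $|\langle v_i,v_j\rangle|\le\eta$ for all $i\ne j$. The first lemma excludes all approximately critical points but one. It is proved in Section 3 of the supplementary material.

**Lemma 6.** *There is a choice of $\eta$, independent of $p$ and $T$, with the following property. If $v_0,\dots,v_T$ are incoherent and some $u\in\partial H(x)$ satisfies*

$$\|u\|\le1+7\eta,\qquad\langle u,x\rangle\ge(1-7\eta)\|x\|,$$

*then $x=v_T$.*

A *query* consists of a convex function $\Gamma:\mathbb R^{p+1}\to\mathbb R$, a point $y_0$ and a number $\varrho\ge3$. Its answer is the minimizer of $\Gamma$ over $K(\varrho)$ nearest to $y_0$. The second lemma is proved in Section 4 of the supplementary material.

**Lemma 7.** *Let $p$ be sufficiently large and $T=\lfloor e^{p\eta^2/24}\rfloor$. For every randomized algorithm which makes fewer than $T$ queries and outputs $\hat x\in\mathbb R^p$, there are incoherent $v_0,\dots,v_T$ such that*

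$$\mathbb P\big(\|\hat x-v_T\|<1/2\big)\le6e^{-p\eta^2/24}.$$

To pass from the Euclidean norm to a separable penalty we use the theorem of Figiel, Lindenstrauss and Milman (1977) on sections of the $l_1$ ball. It gives $c_1=c_1(\eta)>0$ with the following property. For all large $k$ there are $p\ge c_1k$, a Euclidean isometry $E:\mathbb R^p\to\mathbb R^k$ and $\beta\in[\sqrt k/2,\sqrt k]$ with

$$(1-\eta)\beta\|x\|\le\|Ex\|_1\le(1+\eta)\beta\|x\|\quad\text{for all }x.\tag{12}$$

**Theorem 8.** *There are universal constants $c>0$ and $m_0$ for which the following holds. Let $\phi$ be a penalty with a concave kink $b$ of size $\kappa$, let $g(w)=\sum_{i=1}^d\phi(w_i)$, and let $d\ge m\ge m_0$. There are a linear function $f$ and a number $\rho>0$, with $\rho$ depending only on $\phi$, such that for every randomized algorithm solving at most $e^{cm}$ convex programs there is a convex set $C$ of coupling dimension $m$ satisfying:*

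1. *$C$ contains $w^1=b\mathbf 1$ and lies within distance $4\rho$ of it, and $\Phi(w^1)-\min\Phi\le6\rho\kappa\sqrt m$.*
2. *The only $c\kappa\sqrt m$-critical point is the global minimizer $w^*$.*
3. *With probability at least $1-e^{-cm}$, the output is at distance at least $\rho/2$ from $w^*$.*

*Proof.* Let $\alpha$ be the mean of the two one-sided derivatives of $\phi$ at $b$. Then

$$\phi(b+s)=\phi(b)+\alpha s-\frac\kappa2|s|+\chi(s),$$

where $\chi$ is continuously differentiable near $0$ and $\chi'(0)=0$. Choose $\rho$ so that no other breakpoint is within $3\rho$ of $b$, and $|\chi'|\le\eta\kappa/4$ on $[-3\rho,3\rho]$. Take $E$ and $\beta$ from (12) with $k=m-1$, and set

$$w(x,z)=b\mathbf 1+\rho\,(Ex,z,0,\dots,0),\qquad C=w(K(3)),\qquad f(w)=\frac{\kappa\beta}2w_m-\alpha\sum_{i\le m}w_i.$$

This set has the form (2). The matrix $A$ selects the first $m$ coordinates, $I_i=\mathbb R$ for $i\le m$, and $I_i=\{b\}$ for $i>m$.

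By (9), $K(3)$ contains the origin, and its points satisfy $\|x\|\le5/2$ and $|z|\le3$. So $C$ lies within $4\rho$ of $b\mathbf 1$, and every coordinate stays within $3\rho$ of $b$. On $C$ the function $f+g$ is $\frac32\kappa\sqrt m$-Lipschitz. This proves claim 1.

Suppose that the $v_j$ are incoherent and that $w(x,z)$ is $(\eta\kappa\beta/2)$-critical. Consider an element of $\nabla f+\operatorname{conv}\partial g$ at this point. Its first $m-1$ coordinates equal $-\frac\kappa2\varsigma$ for some $\varsigma\in\partial\|\cdot\|_1(Ex)$, up to an error of norm at most $\eta\kappa\sqrt{m-1}/4\le\eta\kappa\beta/2$. Its $m$-th coordinate is within $\kappa$ of $\kappa\beta/2$. By (12), the vector $\bar u=E^\top\varsigma/\beta$ satisfies

$$\|\bar u\|\le1+\eta,\qquad\langle\bar u,x\rangle\ge(1-\eta)\|x\|.\tag{13}$$

The adjoint of the isometry $(x,z)\mapsto(Ex,z,0)$ maps normal vectors of $C$ to normal vectors of $K(3)$. Apply it to the criticality condition and divide by $\kappa\beta/2$. For $m$ large enough that $2/\beta\le\eta$, we obtain $\lambda,\nu,u$ as in (11) with

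$$\|\lambda u-\bar u\|\le2\eta,\qquad|1-\lambda+\nu|\le2\eta.$$

Hence $\lambda\ge1-2\eta$, which gives $z=H(x)$ and $\|u\|<2$. By (10), $x\in\partial U(u)$, so $\|x\|\le1$. Then $z\le2$ by (9), and so $\nu=0$. It follows that $|\lambda-1|\le2\eta$ and $\|u-\bar u\|\le6\eta$.

Now (13) and Lemma 6 give $(x,z)=(v_T,H(v_T))$. A global minimizer exists, and it is $0$-critical by Property 1, so it is this point. This proves claim 2 for small $c$.

Finally, a convex program over $C$ is a query with $\varrho=3$. From the output $\hat w$ form $\hat x=\rho^{-1}E^\top(\hat w_i-b)_{i<m}$. Then $\|\hat w-w^*\|\ge\rho\|\hat x-v_T\|$. Choosing the $v_j$ by Lemma 7 proves claim 3, because $p\ge c_1(m-1)$. ∎

**Corollary 9.** *For problem (3) with $d\ge m_0$, more than $e^{cd}$ convex programs are needed to come within distance less than $1/8$ of a $c$-critical point with probability above $e^{-cd}$. This holds even when $C$ lies in the unit ball around $w^1$ and $\Delta\le3/2$.*

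*Proof.* Apply Theorem 8 with $m=d$, $b=1$ and $\kappa=1/\sqrt d$. Here $\chi=0$ on $[-1,1]$, so $\rho=1/4$ is admissible. ∎

The proximal operator of $g$ is free in this model, so the corollary applies to the algorithms of Metel and Takeda (2019b). They make $\operatorname{dist}(0,\mathcal G_1)$ at most $\epsilon$ in expectation with $O(\epsilon^{-3})$ projections. The subdifferential mapping can therefore be as small as $e^{-\Omega(d)}$ at a constant distance from every $c$-critical point.

## 6 Lower bound for general regularizers with one linear constraint

We now let $g$ be any Lipschitz function, accessed through

$$\operatorname{prox}_{\lambda g}(w)=\operatorname*{argmin}_y\Big\{\frac1{2\lambda}\|y-w\|^2+g(y)\Big\},$$

with $w$ and $\lambda>0$ chosen freely. If $f=h=0$, a single call with large $\lambda$ returns an $\epsilon$-stationary point. The next theorem shows that one equation destroys this, so separability is essential in Corollary 5.

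**Theorem 10.** *There is a universal $c>0$ such that the following holds for all large $d$. Let $f=0$ and $C=\{w:w_d=0\}$. For every randomized algorithm making at most $e^{cd}$ calls to $\operatorname{prox}_{\lambda g}$, there is a 4-Lipschitz $g$ with $\Phi(0)-\min\Phi\le2$ whose global minimizer $w^*$ over $C$ is the only $c$-critical point. With probability at least $1-e^{-cd}$, the output is at distance at least $1/2$ from $w^*$.*

*Proof.* Let $p=d-1$, write $w=(x,s)$, and set

$$g(x,s)=H(x)-\|(x,s)\|-2|s|.$$

This function is 4-Lipschitz. By (9), $\Phi(x,0)\ge\|x\|-2$ and $\Phi(0)\le0$, so a minimizer exists and the gap is at most 2.

By Clarke's sum rule, at an $\eta$-critical point $(x,0)$ some $u\in\partial H(x)$ is within $\eta$ of $\partial\|\cdot\|(x)$. For incoherent $v_j$, Lemma 6 gives $x=v_T$.

In view of Lemma 7, it remains to compute $\operatorname{prox}_{\lambda g}(x_0,s_0)$ with one query. By symmetry assume $s_0\ge0$. If $s_0>0$, every proximal point has $s\ge0$. If $s_0=0$, the proximal points with $s<0$ are mirror images of those with $s>0$. For $s\ge0$ the proximal objective is $H(x)+P(x,s)$, where

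$$P(x,s)=\frac1{2\lambda}\|(x,s)-(x_0,s_0)\|^2-\|(x,s)\|-2s.$$

The function $P$ is strictly decreasing in $s$ on $[0,2\lambda]$, so we may restrict to $s\ge2\lambda$. On this half-space the Hessian of the norm is at most $1/(2\lambda)$ times the identity, and $P$ is strongly convex. Hence

$$\Gamma(x,z)=z+\min_{s\ge2\lambda}P(x,s)$$

is a finite convex function which does not depend on $H$.

Every proximal point lies within $8\lambda$ of $(x_0,s_0)$, so it satisfies $H(x)<\varrho:=3+2\|x_0\|+16\lambda$. Minimizing $\Gamma$ over $K(\varrho)$ therefore returns its component $x$. The component $s$ is then found by minimizing $P(x,\cdot)$. ∎

## 7 Conclusion

We determined when stationary points of constrained sparse problems can be reached by convex programming. Without concave kinks, $O(\epsilon^{-2})$ convex programs suffice for any convex constraints. With kinks of size $\kappa$, the cost is polynomial above accuracy $\kappa\sqrt m$ and exponential in $m$ below accuracy $c\kappa\sqrt m$. Without separability, it is exponential in $d$ for a single linear constraint. A relaxed criterion such as the subdifferential mapping is thus necessary for a dimension-free theory of (1).

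The lower bounds are oracle bounds. The constant $c$ is very small and has not been optimized, and the hard sets need not have short descriptions. We do not settle whether the same threshold holds for polytopes of polynomial encoding length.

---

# Supplementary Material

## 1 Proofs of Properties 1 and 2

*Proof of Property 2.* The first two claims follow from $\varsigma_{i,b}(y_i-b)\le|y_i-b|$, with equality at $y=x$. The derivative of $\phi_i^0$ is $L$-Lipschitz between breakpoints and has only upward jumps, so $\phi_i^0(s)+\frac L2s^2$ is convex. Each of the $|S|$ remaining terms $-|y_i-b|$ is the minimum of two affine functions. ∎

*Proof of Property 1.* Let $\Psi=f+g_{w,\emptyset}+h$. It majorizes $\Phi$ and equals $\Phi$ at $w$, so $|\nabla\Psi|(w)\le\epsilon$. Since $\Psi$ is the sum of a smooth function and a closed convex function, its slope equals $\operatorname{dist}(0,\partial\Psi(w))$. Moreover,

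$$\partial\Psi(w)=\nabla f(w)+\partial g_{w,\emptyset}(w)+N_C(w).$$

If $w_i$ is not a concave kink, the $i$-th terms of $g_{w,\emptyset}$ and $g$ agree near $w_i$. If it is one, the former is continuously differentiable near $w_i$, with derivative $\phi_i'(w_i-)$ or $\phi_i'(w_i+)$ there. Both numbers belong to $\partial\phi_i(w_i)$. Hence $\partial g_{w,\emptyset}(w)\subseteq\partial g(w)$.

So there are $s\in\nabla f(w)+\partial g(w)$ and $v\in N_C(w)$ with $\|s+v\|\le\epsilon$, and $w$ is $\epsilon$-critical. Since $w=\operatorname{prox}_{\gamma h}(w+\gamma v)$, nonexpansivity gives $\|w-\operatorname{prox}_{\gamma h}(w-\gamma s)\|\le\gamma\epsilon$. ∎

## 2 Proof of Lemma 3

In step 3 the vector $\zeta$ exists because any $m+1$ columns of $A$ are linearly dependent. Let $J'\subseteq J$ be the $m+1$ chosen pairs. Each coordinate that moves stays within $r+\tau<\omega$ of its kink. It therefore remains in $I_i$ and meets no other breakpoint. As $A\zeta=0$, both points $x\pm\tau\zeta$ are feasible.

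On the segment between them, $Q_k(y)+\sum_{(i,b)\in J'}\frac{\kappa_{i,b}}2|y_i-b|$ is $5L$-smooth. The mean of the two numbers $|x_i-b\pm\tau\zeta_i|$ is $\max\{|x_i-b|,\tau|\zeta_i|\}$. Thus

$$\frac{Q_k(x+\tau\zeta)+Q_k(x-\tau\zeta)}2\le Q_k(x)+\frac{5L}2\tau^2-\frac{\underline\kappa}2\sum_{(i,b)\in J'}\max\{\tau|\zeta_i|-r,0\}.$$

The last sum is at least the Euclidean norm of its terms. By the triangle inequality this norm is at least $\tau-r\sqrt{m+1}=\tau/2$. Since $\underline\kappa\ge20L\tau$, the better of the two points lowers $Q_k$ by at least $\frac52L\tau^2$.

In step 4, comparing $x^+$ with $x$ and using Property 2 gives

$$Q_k(x^+)\le Q_k(x)-\frac\epsilon{2r}\|x^+-x\|^2.$$

This proves the claims about step 4. The function $Q_k$ is bounded below, so the iteration terminates.

At termination $\|x^+-x\|<r$. By optimality of $x^+$, the slope of $\ell_k+g_{x,S}+h$ at $x^+$ is then at most $\epsilon$. It remains to bound the difference

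$$g(y)-g_{x,S}(y)=-\sum_{(i,b)\notin S}\frac{\kappa_{i,b}}2\big(|y_i-b|-\varsigma_{i,b}(y_i-b)\big).$$

For $y\in C$ with $\|y-x\|<r$, the terms with $(i,b)\notin J$ vanish. At most $m-q$ terms remain. They involve distinct coordinates and each is $\kappa$-Lipschitz. So the difference is $\kappa\sqrt{m-q}$-Lipschitz on $C$ near $x^+$. ∎

## 3 Proof of Lemma 6

We first show that the sets $Z_i$ shrink gradually and are locally star-shaped. Their elements are probability vectors with at most three non-zero entries.

**Property 11.**

*(a) For $i<M$, every point of $Z_i$ is within $l_1$ distance $\eta$ of $Z_{i+1}$.*

*(b) For every $i$ and $a^*\in Z_i$ there is $y\in Z_i$ with $\langle y,a^*\rangle\ge1/8$ such that $[a,y]\subseteq Z_i$ for all $a\in Z_i$ with $\|a-a^*\|_1\le1/50$.*

*Proof.* (a) Consecutive sets with different $k$, or from different stages, are equal. In (7), move mass at most $\eta/2$ from the smaller of $a_0,a_{k+1}$ to $a_k$. In (8), move it from $a_k$ to $a_{k+1}$.

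(b) Call $a\in Z_i$ *close* if $\|a-a^*\|_1\le1/50$. If $a_j>0$, then any edge of $\Pi$ or triangle containing $a$ has $e_j$ as a vertex, and so contains $[a,e_j]$. When $y=e_j$ and $a_j>0$, only the partial triangle or partial edge needs checking.

For a set of the form (7) there are three cases.

- Suppose $a^*_j\ge1/8$ for some $j\notin\{0,k+1\}$. Take $y=e_j$. Close points have $a_j>0$, and moving toward $e_j$ increases neither $a_0$ nor $a_{k+1}$.

- Otherwise $a^*_0+a^*_{k+1}>3/4$. Suppose $|a^*_0-a^*_{k+1}|>1/50$. Take $y=e_j$, where $j$ indexes the larger of these two entries. The same entry is strictly larger at every close point, so moving toward $e_j$ does not increase $\min(a_0,a_{k+1})$.

- In the remaining case every close point has $a_0,a_{k+1}>1/3$, and so lies in the partial triangle. Take $y=(e_0+e_k+e_{k+1})/3$. Moving toward $y$ lowers both entries, and $\langle y,a^*\rangle=1/3$.

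For a set of the form (8), take $y=e_j$ if $a^*_j\ge1/8$ for some $j>k$. Otherwise $a^*_k>7/8$, all close points lie in the partial edge, and $y=a^*$ works. ∎

*Proof of Lemma 6.* All constants in $O(\cdot)$ are universal.

Since $\|u\|<2$, (10) shows that $x$ is a convex combination, with positive weights, of gradients of finitely many active pieces. Let $i$ be the lowest level among them. If $i=M$, then $x=v_T$. We assume $i<M$ and derive a contradiction for small $\eta$.

Let $Z=Z_{\max\{i,1\}}$. The vector $x$ is a positive multiple of $V\bar a$ for a convex combination

$$\bar a=\lambda_0e_0+\sum_{j\ge1}\lambda_ja^j,\qquad a^j\in Z.$$

Here $\lambda_0$ is the weight of the level 0 piece, so $\lambda_0>0$ only if $i=0$.

Since $U(u)>0$, every $\psi(a^j,u)$ is positive. Since a piece of level $i$ is active, $U(u)\le5\mu_i$, and so $\psi(\cdot,u)\le5\eta$ on $Z_{i+1}$. The function $\psi(\cdot,u)$ is 3-Lipschitz in the $l_1$ norm, so Property 11(a) gives $\psi(\cdot,u)\le8\eta$ on $Z$.

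*Step 1: eliminating $V$ and $u$.* Incoherence gives $|\langle Va,Va'\rangle-\langle a,a'\rangle|\le\eta$ for all probability vectors $a,a'$. Also $\langle Va^j,u\rangle>\theta/\sqrt3>1/2$. Hence

$$\|V\bar a\|\ge\langle v_0,V\bar a\rangle\ge\lambda_0-\eta,\qquad2\|V\bar a\|\ge\langle u,V\bar a\rangle\ge\frac{1-\lambda_0}2-2\lambda_0.$$

Using the first bound if $\lambda_0\ge1/10$ and the second otherwise, we get $\|V\bar a\|\ge1/12$. In particular $x\ne0$.

The hypotheses on $u$ give $\big\|u-x/\|x\|\big\|=O(\eta^{1/2})$. Let $\hat a=\bar a/\|\bar a\|$. Then $\langle Va,u\rangle=\langle a,\hat a\rangle+O(\eta^{1/2})$ for every probability vector $a$. The bounds on $\psi$ become

$$\langle a,\hat a\rangle\le\theta\|a\|+O(\eta^{1/2})\quad(a\in Z),\tag{14}$$

$$\langle a^j,\hat a\rangle\ge\theta\|a^j\|-O(\eta^{1/2})\quad(j\ge1).\tag{15}$$

Let $\Lambda=\lambda_0+\sum_{j\ge1}\lambda_j\|a^j\|$, which lies in $[1/2,1]$. If $\lambda_0>0$, then $e_0\in Z=Z_1$. So averaging (14) gives

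$$\|\bar a\|=\langle\bar a,\hat a\rangle\le\theta\Lambda+O(\eta^{1/2}).\tag{16}$$

*Step 2: a common center is almost orthogonal to $\bar a$.* Suppose that $y\in Z$ satisfies $[a^j,y]\subseteq Z$ for all $j\ge1$, and that

$$\lambda_0\langle y,\hat a\rangle\le\lambda_0\theta\langle y,e_0\rangle+O(\eta^{1/4}).\tag{17}$$

We claim that $\langle y,\bar a\rangle=O(\eta^{1/4})$. For $\delta=\eta^{1/4}$ we have

$$\|a^j+\delta y\|\le\|a^j\|+\delta\frac{\langle y,a^j\rangle}{\|a^j\|}+\delta^2.$$

Apply (14) at $(a^j+\delta y)/(1+\delta)$, multiply by $1+\delta$, subtract (15), and divide by $\delta$. This yields

$$\|a^j\|\langle y,\hat a\rangle\le\theta\langle y,a^j\rangle+O(\eta^{1/4}).$$

Sum with weights $\lambda_j$, add (17), and use (16) together with $\langle y,\hat a\rangle\ge0$:

$$\Lambda\langle y,\hat a\rangle\le\theta\|\bar a\|\langle y,\hat a\rangle+O(\eta^{1/4})\le\theta^2\Lambda\langle y,\hat a\rangle+O(\eta^{1/4}).$$

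Since $\theta<1$ is fixed, $\langle y,\hat a\rangle=O(\eta^{1/4})$. The claim follows from $\|\bar a\|\le1$.

*Step 3: the level 0 piece has little weight.* If $\lambda_0>0$, then $Z$ is the whole fan, which is star-shaped about $e_0$. For $y=e_0$, condition (17) follows from (14) at $a=e_0$. Step 2 then gives $\lambda_0\le\langle e_0,\bar a\rangle=O(\eta^{1/4})$.

So $\lambda_0=O(\eta^{1/4})$ in all cases. Consequently (17) holds for every $y\in Z$, and for small $\eta$ there is at least one point $a^1$.

*Step 4: contradiction.* By (15), every unit vector $a^j/\|a^j\|$ has squared distance at most $2(1-\theta)+O(\eta^{1/2})$ from $\hat a$. Rescaling two such vectors to unit $l_1$ norm at most doubles their $l_1$ distance, and their difference has at most six non-zero entries. Hence, for small $\eta$,

$$\|a^j-a^1\|_1\le4\sqrt6\,\big(2\cdot10^{-6}+O(\eta^{1/2})\big)^{1/2}<\frac1{50}.$$

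Property 11(b) with $a^*=a^1$ now provides a point $y$ to which Step 2 applies, so $\langle y,\bar a\rangle=O(\eta^{1/4})$. But $\langle y,a^j\rangle\ge1/8-1/50>1/10$ for all $j$, so $\langle y,\bar a\rangle\ge(1-\lambda_0)/10$. These bounds are incompatible once $\eta$ is a sufficiently small universal constant. ∎

## 4 Proof of Lemma 7

For $0\le t\le T$, define $U_t$ like $U$, keeping only the level 0 piece and the pieces with $a_j=0$ for all $j>t$. Define $H_t$ and $K_t(\varrho)$ from $U_t$. These objects depend only on $v_0,\dots,v_t$. They satisfy (9)–(11), and

$$K_{t-1}(\varrho)\subseteq K_t(\varrho)\subseteq K(\varrho).$$

We need two properties.

**Property 12.** *Let $t\ge1$ and $\|u\|\le2$. If $\langle v_j,u\rangle<\eta$ for all $j\ge t$, then $U(u)=U_t(u)$.*

*Proof.* Suppose that an active piece $\mu_i\psi(a,u)$ has $a_j>0$ for some $j>t$. Every non-zero index in the support of $a$ is then at least $t$. Since $\sum_la_l=1$ and $\|a\|\ge a_0$,

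$$0<\psi(a,u)=\sum_la_l\big(\langle v_l,u\rangle-\eta\big)-\theta\|a\|<a_0\,\psi(e_0,u).$$

Hence $a_0>0$ and $\psi(e_0,u)>\psi(a,u)$. Because $a_0a_j>0$ and $j\ge2$, the point $a$ is not on $\Pi$. So $Z_i$ has the form (7) and contains $e_0$. This contradicts the activity of the piece. ∎

Let $\pi_0=e^{-p\eta^2/8}$. For a fixed unit vector $\hat u$ and $v$ uniform on the sphere, the spherical cap bound (Ball, 1997, Lemma 2.2) states that

$$\mathbb P\big(\langle v,\hat u\rangle\ge\eta/2\big)\le\pi_0.\tag{18}$$

The next property says that a convex program reveals at most one new vector.

**Property 13.** *Fix $1\le t\le T$, unit vectors $v_0,\dots,v_{t-1}$ and a query $(\Gamma,y_0,\varrho)$. Let $v_t,\dots,v_T$ be independent and uniform on the sphere. The answers over $K(\varrho)$ and $K_t(\varrho)$ differ with probability at most $(T+2)\pi_0$.*

*Proof.* We omit $\varrho$, and first assume that $\Gamma$ is differentiable and strictly convex.

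Let $y(v)=(x,z)$ be the minimizer of $\Gamma$ over $K_t$ when $v_t=v$. Let $\hat u(v)$ be the unit vector along $-\nabla_x\Gamma(y(v))$, or zero if this gradient vanishes. The vector $-\nabla\Gamma(y(v))$ has the form (11) for $H_t$, with multipliers $\lambda,\nu,u$. If $\lambda>0$, then $u=\|u\|\hat u(v)$. The same multipliers show that $y(v)$ is the unique minimizer of $\Gamma$ over

$$W=\big\{(x',z'):\ \lambda\big(\langle u,x'\rangle-U_t(u)-z'\big)\le0,\ z'\le\varrho\big\}.$$

Suppose that

$$\langle v_j,\hat u(v_t)\rangle<\eta/2\quad\text{for all }j\ge t.\tag{19}$$

Then either $\lambda=0$, or $U(u)=U_t(u)$ by Property 12. In both cases $K_t\subseteq K\subseteq W$, so the two answers agree.

For each $j>t$, independence and (18) show that the inequality in (19) fails with probability at most $\pi_0$. The case $j=t$ needs a different argument, because $\hat u(v_t)$ depends on $v_t$.

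Let $y^-$ be the minimizer of $\Gamma$ over $K_{t-1}$. On the event $y(v_t)=y^-$, the vector $\hat u(v_t)$ takes a fixed value. So this event contributes at most $\pi_0$ to the failure probability. It remains to bound the measure of

$$\mathcal B=\{v:\ \langle v,\hat u(v)\rangle\ge\eta/2,\ y(v)\ne y^-\}.$$

We claim that

$$v\in\mathcal B\ \text{ and }\ \langle v',\hat u(v)\rangle<\eta/2\quad\Longrightarrow\quad\Gamma(y(v'))>\Gamma(y(v)).\tag{20}$$

Let $\lambda$, $u$ and $W$ be as above for $v$. Write $U_t'$, $H_t'$ and $K_t'$ for the objects built with $v_t=v'$. Since $\hat u(v)\ne0$, we have $\lambda>0$ and $u\ne0$, and so $\langle v',u\rangle<\langle v,u\rangle$.

At the point $u$, replacing $v$ with $v'$ strictly lowers every piece with $a_t>0$ and leaves the others unchanged. Thus $U_t'(u)\le U_t(u)$ and $K_t'\subseteq W$. So the conclusion of (20) can fail only if $y(v')=y(v)=(x,z)$. In that case

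$$z\ge H_t'(x)\ge\langle u,x\rangle-U_t'(u)\ge\langle u,x\rangle-U_t(u)=z.$$

Hence $u$ attains the maximum in $H_t'(x)$, and $U_t'(u)=U_t(u)$. The latter equality means that every piece of $U_t'$ active at $u$ has $a_t=0$. So $U_t'$ and $U_{t-1}$ have the same value and the same subdifferential at $u$.

By (10), $u$ also attains the maximum in $H_{t-1}(x)$, and $H_{t-1}(x)=z$. Then $y(v)\in K_{t-1}\subseteq K_t$, which forces $y(v)=y^-$. This contradicts $v\in\mathcal B$ and proves (20).

The conclusion of (20) cannot hold for both orderings of a pair. So any $v,v'\in\mathcal B$ satisfy

$$\langle v',\hat u(v)\rangle\ge\eta/2\quad\text{or}\quad\langle v,\hat u(v')\rangle\ge\eta/2.$$

Taking $v,v'$ independent and uniform, (18) gives $\mathbb P(\mathcal B)^2\le2\pi_0\mathbb P(\mathcal B)$, that is, $\mathbb P(\mathcal B)\le2\pi_0$. Altogether (19) fails with probability at most $(T-t+3)\pi_0\le(T+2)\pi_0$.

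For a general convex $\Gamma$, apply this bound to $\Gamma_\gamma+\alpha\|\cdot-y_0\|^2$, where $\Gamma_\gamma$ is the Moreau envelope of $\Gamma$ with parameter $\gamma$. Let $\gamma\to0$ and then $\alpha\to0$ along sequences. On any non-empty compact convex set, the minimizers converge to the minimizer of $\Gamma$ nearest to $y_0$. If two limits differ, their approximations eventually differ. Fatou's lemma, applied to each of the two limits, therefore preserves the bound. ∎

*Proof of Lemma 7.* Draw $v_0,\dots,v_T$ independently and uniformly from the sphere, and condition on the random seed of the algorithm.

Consider a simulated run of at most $T-1$ queries, in which the $t$-th query is answered using $K_t$ in place of $K$. In this run the $t$-th query depends only on $v_0,\dots,v_{t-1}$. By Property 13 and a union bound, the simulated and true runs coincide except with probability $(T-1)(T+2)\pi_0$.

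The output $\hat x$ of the simulated run is independent of $v_T$. By (18), except with probability $\pi_0$ it satisfies $\langle v_T,\hat x\rangle\le\eta\|\hat x\|/2$. In that case $\|\hat x-v_T\|^2\ge1-\eta^2/4>1/4$. Also by (18), incoherence fails with probability at most $T(T+1)\pi_0$.

These three probabilities sum to at most $3T^2\pi_0\le3e^{-p\eta^2/24}$. For large $p$, incoherence holds with probability at least $1/2$. Conditionally on it, the true output satisfies $\|\hat x-v_T\|<1/2$ with probability at most $6e^{-p\eta^2/24}$. Some fixed incoherent choice of $v_0,\dots,v_T$ satisfies the same bound. ∎
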